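\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dn}{\mathcal{D}^n}
\newcommand{\Bp}{\mathcal{B}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\eps}{\varepsilon}

\title{On the limiting probability of diagonalizability\\ for systems with random structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero pattern is structurally diagonalizable when almost every real matrix with that pattern can be diagonalized over $\mathbb C$. Zhang, Han, Xia, and Li bounded the probability of this property for the directed Erd\H{o}s--R\'enyi graph with edge probability $p$ and self-loop probability $q$, leaving a gap between their bounds at $p=(\log n+c)/n$. We determine the asymptotic probability over the whole range of $p$ and $q$. Above the critical window $np=1+O(n^{-1/3})$ it is $2e^{-\lambda}-e^{-2\lambda}+o(1)$, where $\lambda=n(1-q)\theta(1-\theta)$ and $\theta$ is the survival probability of a Poisson branching process of mean $np$. Below the window it is $\exp(-n^2(1-q)^2p/(1-np))+o(1)$. Inside the window, when the rescaled parameters converge, its limit is given by the Laplace transform of a Brownian passage time. Above the window, when $\lambda$ has a finite limit, we also find the limit law of the nontrivial generic Jordan blocks at zero. Finally, when $np-\log n\to\infty$ and $p,q$ stay away from $1$, we give an asymptotic formula for the probability of failure. In particular, the proportion of $n\times n$ patterns that are not structurally diagonalizable is $(4+o(1))n^24^{-n}$.
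\end{abstract}

\section{Introduction}

A linear system with a diagonalizable state matrix splits into scalar modes. If only the positions of the free entries of the matrix are known, then either almost all choices of these entries give a diagonalizable matrix or almost none do \cite{ZFD}. In the first case the pattern, or the digraph that records it, is called structurally diagonalizable. For such patterns, the criteria for output controllability and functional observability take a simpler form \cite{ZFD}. It is therefore useful to know how often a randomly generated network has this property.

The property can be gained or lost when an edge is added. Consequently, the usual theory of thresholds does not apply, and an answer at one density does not transfer to another. This paper gives the answer at all densities of edges and of self-loops.

\medskip\noindent\textbf{Related work:}
The closest work is that of Zhang, Han, Xia, and Li \cite{ZHXL}, who posed the problem. For edge probability $p=(\log n+c+o(1))/n$ and loop probability $q$, they proved that the probability of structural diagonalizability lies asymptotically between
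\begin{equation}\label{eq:old}
e^{-2\lambda}(1+2\lambda+\lambda^2)\quad\text{and}\quad 1-\lambda^2e^{-2\lambda},
\qquad \lambda=(1-q)e^{-c}.
\end{equation}
They also showed that it tends to $1$ when $np-\log n\to\infty$, and to $0$ when $q=p=c/n$. The interval \eqref{eq:old} widens to $[0,1]$ as $\lambda\to\infty$. Shimura \cite{Shimura} studied the stronger property of having $n$ distinct eigenvalues and obtained the limit $e^{-2\lambda}(1+2\lambda)$, with $\lambda=e^{-c}$, for $q=p$ at the same density. Structural stability of random patterns is treated in \cite{BK,Belabbas}.

Our proofs draw on several classical ideas. The counting of minimal violations of Hall's condition goes back to Erd\H{o}s and R\'enyi \cite{ER} and is also used in \cite{ZHXL}. The relation between generic rank and disjoint paths is standard in structured systems theory \cite{Murota}. The branching process description of reachability in random digraphs is due to Karp \cite{Karp}; see \cite{LS} for the behavior near $np=1$. In the critical window we apply a theorem of Martin-L\"of \cite{ML} on epidemics.

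\medskip\noindent\textbf{Random graphs:}
In the model $\Gm(n,p,q)$ on $V=\{1,\dots,n\}$, each edge $(i,j)$ with $i\ne j$ is present with probability $p$ and each loop with probability $q$, all independently. We write $\Gm(n,p)$ for $\Gm(n,p,p)$. Both probabilities may depend on $n$ in any way. Throughout,
\[
d=np,\qquad \mu=n(1-q),
\]
so that $\mu$ is the expected number of vertices without a loop. For $d>1$, let $\theta=\theta(d)$ be the positive root of $1-\theta=e^{-d\theta}$.

\medskip
Our main result, Theorem~\ref{thm:main}, states that the probability of structural diagonalizability equals, up to $o(1)$,
\[
\begin{cases}
2e^{-\lambda}-e^{-2\lambda},\quad \lambda=\mu\theta(1-\theta), & \text{if } (d-1)n^{1/3}\to+\infty,\\[2pt]
\Psi(a,b), & \text{if } (d-1)n^{1/3}\to a\in\mathbb R \text{ and } \mu n^{-1/3}\to b\in[0,\infty],\\[2pt]
\exp\bigl(-\mu^2p/(1-d)\bigr), & \text{if } (d-1)n^{1/3}\to-\infty.
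\end{cases}
\]
Here $\Psi$ is the Brownian functional defined in \eqref{eq:psi}. Every sequence $(p,q)$ has a subsequence of one of these three kinds, so no range of parameters is left out. At the density considered in \eqref{eq:old}, the first formula closes the gap between the two bounds. It remains valid at bounded mean degree and down to the critical window, where the obstruction is no longer a pair of vertices of in-degree and out-degree zero.

We prove two refinements. In the first regime, if $\lambda$ has a finite limit, then with probability tending to one the generic Jordan blocks at zero have order at most two. The number of blocks of order two converges in distribution to the minimum of two independent Poisson variables (Theorem~\ref{thm:jordan}). If $np-\log n\to\infty$ and $p,q$ are bounded away from $1$, then the probability of failure is asymptotic to $(1+2p)n^2(1-q)^2(1-p)^{2n-3}$ (Theorem~\ref{thm:dense}).

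\section{Preliminaries: Matchings, cycles, and reachability}

Let $G=(V,E)$ be a digraph on $n$ vertices, with loops allowed. A \emph{realization} of $G$ is a real matrix $A$ with $A_{ij}=0$ whenever $(i,j)\notin E$. Let $\Dn$ be the set of digraphs on $V$ for which almost every realization is diagonalizable over $\mathbb C$. Walks, paths, and cycles are directed, and a loop counts as a cycle. A \emph{Hamiltonian decomposition} is a family of disjoint cycles covering $V$.

The bipartite graph $\Bp(G)$ has a left copy $i_L$ and a right copy $i_R$ of each vertex, and an edge $i_Lj_R$ for each $(i,j)\in E$. Its maximum matching size $r=r(G)$ is the rank of almost every realization. Its perfect matchings are the Hamiltonian decompositions of $G$. Let $v=v(G)$ be the largest number of vertices that disjoint cycles of $G$ can cover. The edges of disjoint cycles form a matching, so
\[
\Delta=\Delta(G):=r-v\ge0 .
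\]

\begin{lemma}[\cite{ZFD}; see also {\cite[Lemma 2.3]{ZHXL}}]\label{lem:criterion}
$G\in\Dn$ if and only if $\Delta(G)=0$.
\end{lemma}

Let $U$ be the set of vertices without a loop, and put $W=V\setminus U$ and $m=|U|$. A \emph{source} has no incoming edge and a \emph{sink} has no outgoing edge; both belong to $U$. A vertex is \emph{cyclic} if it lies on a cycle. We write $z=z(G)$ for the number of cyclic vertices in $U$. For $S\subseteq V$, let $N^+(S)$ be the set of heads of edges, including loops, whose tails are in $S$.

Let $(B_t)$ be a standard Brownian motion. For $a\in\mathbb R$ and $0<b<\infty$, define
\begin{equation}\label{eq:psi}
\tau_{a,b}=\inf\{t>0:\ b+B_t+at-t^2/2=0\},\qquad \Psi(a,b)=\E\,e^{-b\tau_{a,b}}.
\end{equation}
The time $\tau_{a,b}$ is almost surely positive and finite, and it increases with $b$. Hence $\Psi(a,b)$ tends to $1$ as $b\to0$ and to $0$ as $b\to\infty$. We set $\Psi(a,0)=1$ and $\Psi(a,\infty)=0$.

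\begin{lemma}[Martin-L\"of \cite{ML}]\label{lem:ML}
Let $T$ be the number of vertices reachable in $\Gm(n,p,q)$ from a fixed set of $m$ vertices, this set included. If $(np-1)n^{1/3}\to a\in\mathbb R$ and $mn^{-1/3}\to b\in(0,\infty)$, then $T/n^{2/3}$ converges in distribution to $\tau_{a,b}$.
\end{lemma}

In the language of \cite{ML}, $T-m$ is the final size of the Reed--Frost epidemic with $m$ initial infectives, $n-m$ susceptibles, and infection probability $p$.

Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. It suffices to prove a limit along some subsequence of every subsequence, so we assume freely that the parameters under discussion converge in $[-\infty,\infty]$.

The phrase ``given $U$'' means that $U$ is a deterministic set of size $m=m(n)$ and that only the non-loop edges are random. An asymptotic statement proved for every sequence $m(n)$ in some range holds uniformly over that range. To remove the conditioning, we use $m\sim\Bin(n,1-q)$. Thus $m/\mu\to1$ in probability if $\mu\to\infty$, and $m$ is bounded in probability if $\mu=O(1)$.

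\section{Graph-theoretic criteria: Links and circuits}

We develop two deterministic tools. The first is suited to bounded mean degree and the second to growing mean degree.

\begin{definition}
A \emph{link} is a walk of positive length that starts and ends in $U$ and whose inner vertices are distinct vertices of $W$. Its two ends may coincide. A \emph{linkage} is a family of links with distinct initial vertices, distinct terminal vertices, and disjoint sets of inner vertices. Let $\ell=\ell(G)$ be the largest size of a linkage.
\end{definition}

A vertex $u\in U$ starts a link exactly when there is a walk of positive length from $u$ to $U$, because a shortest such walk is a link. The analogous statement holds for terminal vertices.

\begin{lemma}\label{lem:links}
We have $r=n-m+\ell$ and $n-m\le v\le n-m+z$. Consequently, $G\in\Dn$ if $\ell=0$, and $G\notin\Dn$ if $\ell>z$. Moreover, deleting a loop cannot decrease $\ell$.
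\end{lemma}

\begin{proof}
Take the edges of a linkage of size $\ell$, together with the loops at the vertices of $W$ that it does not use. They form a matching of size $|W|+\ell$.

Conversely, start with the matching formed by all loops and augment it to a maximum matching $M$. Covered vertices stay covered, so every vertex of $W$ has in-degree and out-degree one in $(V,M)$. Exactly $r-|W|$ vertices of $U$ have out-degree one. Follow $M$ from each of them until $U$ is reached. Since all in-degrees are at most one, this produces a linkage of size $r-|W|$.

The loops cover $W$, and cycles cover only cyclic vertices, which gives the bounds on $v$. The two criteria follow from Lemma~\ref{lem:criterion}. Finally, deleting a loop raises $m$ by one and lowers $r$ by at most one.
\end{proof}

\begin{definition}
An \emph{out-circuit} is an inclusion-minimal set $S\subseteq V$ with $|N^+(S)|<|S|$. An \emph{in-circuit} is an out-circuit of the reversed digraph. A circuit of either kind is \emph{small} if it has at most $(n+1)/2$ vertices.
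\end{definition}

The out-circuits of size one are the sinks. Every out-circuit $S$ meets $U$, since otherwise $S\subseteq N^+(S)$. By minimality, $|N^+(S)|=|S|-1$, and each vertex of $N^+(S)$ receives edges from at least two vertices of $S$.

\begin{lemma}\label{lem:circuits}
If a maximum matching of $\Bp(G)$ misses $s_L$ and $t_R$, then $s$ lies in a small out-circuit or $t$ lies in a small in-circuit. In particular:
\begin{enumerate}
\item[(a)] If $G$ has no small circuit, then it has a Hamiltonian decomposition.
\item[(b)] If $G$ has $X$ sources, $Y$ sinks, and no small circuit of size at least two, then $r=n-\max(X,Y)$.
\item[(c)] If $G\in\Dn$, $s$ is a source, and $t$ is a sink, then $s$ lies in a small out-circuit or $t$ lies in a small in-circuit.
\end{enumerate}
\end{lemma}

\begin{proof}
Orient the edges of the matching from right to left and all other edges from left to right. Let $S$ be the set of $x$ such that $x_L$ is reachable from $s_L$. The right copy of each vertex of $N^+(S)$ is also reachable from $s_L$. It is matched, because there is no augmenting path, and its partner lies in $S\setminus\{s\}$. Thus $|N^+(S)|<|S|$. For each $x\in S$, switching along a path from $s_L$ to $x_L$ gives a matching that covers the left copy of $S\setminus\{x\}$. Hence $S$ is an out-circuit.

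By symmetry, the set $S'$ of $y$ such that $t_R$ is reachable from $y_R$ is an in-circuit containing $t$. There is no path from $s_L$ to $t_R$, so $N^+(S)\cap S'=\emptyset$. Therefore $|S|-1+|S'|\le n$, and one of the two circuits is small.

Part (a) is immediate. For (b), clearly $n-r\ge\max(X,Y)$. If the inequality were strict, we could choose $s$ that is not a sink and $t$ that is not a source, and both circuits would have size at least two. For (c), Lemma~\ref{lem:criterion} provides a maximum matching made of disjoint cycles, and such a matching misses both copies of $s$ and of $t$.
\end{proof}

The next lemma turns information on $\Delta$ into information on Jordan blocks. Let $Z\subseteq U$ be the set of vertices that are not cyclic. Call $G$ \emph{tame} if $G-Z$ has a Hamiltonian decomposition and no vertex of $Z$ both starts a link and ends a link.

\begin{lemma}\label{lem:tame}
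If $G$ is tame, then for almost every realization all Jordan blocks at zero have order at most two, and exactly $\Delta(G)$ of them have order two.
\end{lemma}

\begin{proof}
Put $R=V\setminus Z$, so that $v=|R|$. Almost every realization $A$ has rank $r$ and an invertible block $A_{RR}$. No cycle meets $Z$, so $\det(sI-A)=s^{|Z|}\det(sI-A_{RR})$. The algebraic multiplicity of zero therefore exceeds its geometric multiplicity by $|Z|-(n-r)=\Delta$.

The Schur complement of $sI-A_{RR}$ in $sI-A$ is $sI-Q(s)$, where
\[
Q(s)=A_{ZZ}+A_{ZR}(sI-A_{RR})^{-1}A_{RZ}
\]
is regular at $s=0$. Expansion at $s=\infty$ shows that $Q_{uu'}$ vanishes identically unless there is a walk of positive length from $u$ to $u'$. Tameness gives $Q(s)^2=0$, and so $(sI-Q(s))^{-1}=s^{-1}I+s^{-2}Q(s)$. By block inversion, $(sI-A)^{-1}$ has a pole of order at most two at zero. This bounds the orders of the blocks, and the count follows.
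\end{proof}

\section{Asymptotic analysis of the probability of diagonalizability}

From now on $G$ is drawn from $\Gm(n,p,q)$, and $P_n=\Pp(G\in\Dn)$.

\begin{theorem}\label{thm:main}
Let $p=p(n)$ and $q=q(n)$ be sequences in $[0,1]$, and put $d=np$ and $\mu=n(1-q)$.
\begin{enumerate}
\item[(i)] If $(d-1)n^{1/3}\to+\infty$, then
\[
P_n=2e^{-\lambda}-e^{-2\lambda}+o(1),\qquad \lambda=\mu\,\theta(d)\bigl(1-\theta(d)\bigr).
\]
\item[(ii)] If $(d-1)n^{1/3}\to a\in\mathbb R$ and $\mu n^{-1/3}\to b\in[0,\infty]$, then $P_n\to\Psi(a,b)$.
\item[(iii)] If $(d-1)n^{1/3}\to-\infty$, then
\[
P_n=\exp\Bigl(-\frac{\mu^2p}{1-d}\Bigr)+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:jordan}
In case (i), suppose that $\lambda\to\lambda_0<\infty$. Then whp almost every realization of $G$ has exactly $\Delta(G)$ Jordan blocks of order two at zero and no larger block at zero. Moreover, $\Delta(G)$ converges in distribution to the minimum of two independent Poisson variables of mean $\lambda_0$.
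\end{theorem}

This minimum is zero with probability $2e^{-\lambda_0}-e^{-2\lambda_0}$. By Lemmas~\ref{lem:criterion} and~\ref{lem:tame}, Theorems~\ref{thm:main}(i) and~\ref{thm:jordan} therefore reduce to two assertions about case (i):
\begin{enumerate}
\item[(A)] If $\lambda\to\infty$, then whp $G\notin\Dn$.
\item[(B)] If $\lambda\to\lambda_0<\infty$, then whp $G$ is tame, and $\Delta$ has the limit law stated in Theorem~\ref{thm:jordan}.
\end{enumerate}
We proceed in order of decreasing density. Section~\ref{sec:dense} estimates circuits and treats dense graphs. Sections~\ref{sec:medium} and~\ref{sec:super} prove (A) and (B) for $d\to\infty$ and $d=O(1)$, respectively. Section~\ref{sec:sub} proves parts (ii) and (iii).

\subsection{Analysis of dense graphs}\label{sec:dense}

Put $\beta=(1-p)^n\le e^{-d}$. The following estimate concerns one vertex at a time, and for this reason it remains useful far below $d=\log n$.

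\begin{lemma}\label{lem:count}
There is an absolute constant $d_0$ with the following property. Given $U$, let $u\in U$ and $t\in\{2,3\}$. If $d\ge d_0$, then $u$ lies in a small out-circuit of size at least $t$ with probability at most $\beta^{t-1/2}$. The same holds for in-circuits.
\end{lemma}

The proof is in Appendix~\ref{app:count}. Since every circuit meets $U$, Lemmas~\ref{lem:circuits}(a) and~\ref{lem:count} give, for $d\ge d_0$ and every $q$,
\begin{equation}\label{eq:noHD}
\Pp(G\text{ has no Hamiltonian decomposition})\le 2n(1-p)^{n-1}+2n\beta^{3/2}.
\end{equation}

\begin{theorem}\label{thm:dense}
If $np-\log n\to\infty$ and $p,q\le1-\delta$ for a fixed $\delta>0$, then
\[
1-P_n\sim(1+2p)\,n^2(1-q)^2(1-p)^{2n-3}.
\]
\end{theorem}

\begin{proof}
Here $n\beta\to0$ and $(1-p)^{n-O(1)}\asymp\beta$, so the right-hand side has order $n^2\beta^2$. For $L,R\subseteq V$, let $\Bp[L,R]$ be the subgraph of $\Bp(G)$ induced by the left copy of $L$ and the right copy of $R$. For fixed sets with $|L|=|R|\ge n-2$,
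\begin{equation}\label{eq:LR}
\Pp(\Bp[L,R]\text{ has no perfect matching})=O(n\beta).
\end{equation}
Indeed, identify $L$ with $R$ by a bijection that fixes $L\cap R$, and delete the edges between identified vertices. What remains is the bipartite graph of $\Gm(|L|,p,0)$, to which \eqref{eq:noHD} applies.

For distinct $u,u'$, consider three events:
\begin{itemize}
\item $E_1(u,u')$: $u$ is a sink and $u'$ is a source;
\item $E_2(u,u')$: $u$ is a sink and $N^+(\{u'\})=\{u\}$;
\item $E_3(u,u')$: the event $E_2(u,u')$ holds in the reversed digraph.
\end{itemize}
The first underlies the upper bound in \cite{ZHXL}. Their probabilities are $\rho$, $p\rho$, and $p\rho$, where $\rho=(1-q)^2(1-p)^{2n-3}$. Each event prescribes the neighborhoods of two vertices of $\Bp(G)$. Two distinct compatible events prescribe $j\in\{3,4\}$ neighborhoods, each of size at most one. There are $O(n^j)$ such pairs of events, and each pair occurs with probability $O(\beta^j)$. By Bonferroni's inequalities, the union $E^*$ of all these events satisfies
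\[
\Pp(E^*)=(1+2p)n(n-1)\rho+O(n^3\beta^3).
\]
It remains to show that $E^*$ and $\{G\notin\Dn\}$ differ by an event of probability $o(n^2\beta^2)$.

Each of the three events forces $v\le n-2$. On $E_1(u,u')$, a perfect matching of $\Bp[V\setminus\{u\},V\setminus\{u'\}]$ gives $r\ge n-1$. On the other two events, so does a Hamiltonian decomposition of $G-\{u,u'\}$ together with the edge between $u$ and $u'$. In each case the subgraph used is independent of the event. Hence \eqref{eq:LR} gives $\Pp(E^*,\,G\in\Dn)=O(n^3\beta^3)$.

Now suppose that $G\notin\Dn$ and that $E^*$ fails. Since $r=n$ implies $v=n$, we have $v\le n-2$. Thus $G$ has a small circuit $S$, which by symmetry we take to be an out-circuit. Choose $u\in S\cap U$, and note that $G-u$ has no Hamiltonian decomposition.

\emph{Case $|S|\ge3$.} By Lemma~\ref{lem:count}, this has probability at most $n\beta^{5/2}$.

\emph{Case $S=\{u,u'\}$.} Then $N^+(\{u\})=N^+(\{u'\})=\{w\}$ for some $w\ne u$. For fixed $u,u'$, the probabilities of these events, summed over $w$, total $O((np^2+p)\beta^2)$. The edge $(u',w)$ lies in $G-u$, so $\Bp[V\setminus\{u,u'\},V\setminus\{u,w\}]$ has no perfect matching. This subgraph is independent of the edges leaving $u$ and $u'$. By \eqref{eq:LR}, the case has probability
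\[
O\bigl(n^2(np^2+p)\beta^2\cdot n\beta\bigr)=O(n^2\beta^2\cdot d^2e^{-d}).
\]

\emph{Case $S=\{u\}$.} The digraph $G-u$ has a small circuit. The probability that there is a sink $u$ for which $G-u$ has a small circuit of size at least two is $O(n\beta\cdot n\beta^{3/2})$. Otherwise $G-u$ has a source or a sink $u'$. As $E_1(u,u')$ and $E_2(u,u')$ fail, $u'$ is a sink of $G$. Then $v<r\le n-2$, so $G-\{u,u'\}$ has no Hamiltonian decomposition. This happens for some pair of sinks with probability $O(n^3\beta^3)$.

All three cases have probability $o(n^2\beta^2)$.
\end{proof}

\subsection{Analysis of graphs with growing mean degree}\label{sec:medium}

Let $d\to\infty$. Then $\theta\to1$ and $d(1-\theta)=de^{-d\theta}\to0$, so
\begin{equation}\label{eq:theta}
\theta(1-\theta)\sim e^{-d}.
\end{equation}
Hence $me^{-d}$ converges in probability to the limit of $\lambda$. We may therefore work given $U$, with $me^{-d}$ in place of $\lambda$. Let $X$ and $Y$ be the numbers of sources and sinks. Each has law $\Bin(m,(1-p)^{n-1})$.

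Call $u\in U$ \emph{exceptional} if it is both a source and a sink, or if it lies in a small circuit of size at least two. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:exc}
\E\,\#\{\text{exceptional vertices}\}=O(me^{-3d/2}).
\end{equation}

\begin{proof}[Proof of (A) for $d\to\infty$]
Since $me^{-d}\to\infty$, we have $d\le\log n$ for large $n$, and so $(1-p)^{n-1}\sim e^{-d}$. Thus whp $X,Y\ge me^{-d}/2$. By \eqref{eq:exc} and Markov's inequality, whp there are a source $s$ and a sink $t$ that are not exceptional. Then $s$ lies in no small out-circuit and $t$ lies in no small in-circuit. Lemma~\ref{lem:circuits}(c) gives $G\notin\Dn$.
\end{proof}

\begin{proof}[Proof of (B) for $d\to\infty$]
For disjoint $S_1,S_2\subseteq U$ of bounded sizes $i,j$, let $E(S_1,S_2)$ be the event that all vertices of $S_1$ are sources and all vertices of $S_2$ are sinks. Then
\begin{equation}\label{eq:ES}
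\Pp(E(S_1,S_2))=(1-p)^{(i+j)(n-1)-ij}=O(e^{-(i+j)d}).
\end{equation}
If $\lambda_0=0$, then $X=Y=0$ whp. If $\lambda_0>0$, then $m\to\infty$ and $d=O(\log n)$, and \eqref{eq:ES} gives
\[
\E\binom Xi\binom Yj\to\frac{\lambda_0^{i+j}}{i!\,j!},
\]
because intersecting pairs of sets contribute $O(m^{i+j-1}e^{-(i+j)d})=o(1)$. In both cases, $(X,Y)$ converges to a pair of independent Poisson variables of mean $\lambda_0$. By \eqref{eq:exc}, whp no vertex is exceptional. The sets of sources and sinks are then disjoint, and $r=n-\max(X,Y)$ by Lemma~\ref{lem:circuits}(b).

We claim that whp the deletion of all sources and sinks leaves a digraph with a Hamiltonian decomposition. Fix $K$, take disjoint $S_1,S_2\subseteq U$ with $|S_1|+|S_2|\le K$, and put $H=G-(S_1\cup S_2)$. Conditioning on $E(S_1,S_2)$ does not affect the edges of $H$, the edges from $H$ to $S_2$, or the edges from $S_1$ to $H$. By Lemma~\ref{lem:count}, $H$ has a small circuit of size at least two with conditional probability $O(me^{-3d/2})=o(1)$. The conditional probability that a sink of $H$ sends an edge to $S_2$, or that a source of $H$ receives an edge from $S_1$, is at most
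\[
2mKp(1-p)^{n-K-1}=O(de^{-d})=o(1).
\]
By \eqref{eq:ES}, the sum of $\Pp(E(S_1,S_2))$ over all such pairs is bounded. So whp neither of these two things happens for any pair for which $E(S_1,S_2)$ holds.

If $X+Y\le K$, apply this to the set $S_1$ of all sources and the set $S_2$ of all sinks. A sink of $H$ would have to send an edge to $S_2$, and a source of $H$ would have to receive one from $S_1$. Hence $H$ has no small circuit at all, and Lemma~\ref{lem:circuits}(a) applies. Letting $K\to\infty$ proves the claim.

Thus whp $Z$ consists exactly of the sources and sinks, $G$ is tame, and $v=n-X-Y$. It follows that whp $\Delta=\min(X,Y)$.
\end{proof}

\subsection{Analysis of sparse graphs above the critical window}\label{sec:super}

For bounded $d$, we compare $\ell$ with $z$. A variant of the isolated edge argument of \cite{ZHXL} first disposes of large sets $U$.

\begin{lemma}\label{lem:edge}
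Given $U$, if $d=O(1)$ and $m^2p\to\infty$, then whp $G\notin\Dn$.
\end{lemma}

\begin{proof}
Let $J$ count the edges from a source to a sink. Such an edge can be added to the matching formed by any family of disjoint cycles, so $J\ge1$ implies $r>v$. We have $\E J=m(m-1)p(1-p)^{2n-3}\asymp m^2p\to\infty$. Separating equal, overlapping, and vertex-disjoint pairs of edges gives
\[
\E J^2\le \E J+O(m^3p^2)+m^4p^2(1-p)^{4n-8}=(1+o(1))(\E J)^2 .
\]
Chebyshev's inequality completes the proof.
\end{proof}

The next two lemmas are proved in Appendices~\ref{app:cyclic} and~\ref{app:link}. A \emph{$\theta$-random subset} of $U$ contains each vertex independently with probability $\theta$.

\begin{lemma}\label{lem:cyclic}
Given $U$, the following hold.
\begin{enumerate}
\item[(a)] If $d<1$, then $\E z\le mp/(1-d)$.
\item[(b)] If $d\le2$, then $\E z=O(m\sigma^2)$, where $\sigma=\max(d-1,n^{-1/3})$.
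\item[(c)] If $d$ converges to a number in $(1,\infty)$ and $m\to\infty$, then for every fixed $\delta>0$, whp $z\le(\theta^2+\delta)m$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:link}
Given $U$, suppose that $d=1+\eps=O(1)$, $n\eps^3\to\infty$, and $m=o(n\eps^2)$.
\begin{enumerate}
\item[(a)] If $m\theta\to\infty$, then for every fixed $\delta>0$, whp $\ell\ge(1-\delta)m\theta$.
\item[(b)] If $m\theta=O(1)$, then whp $G$ is tame. Moreover, $G$ can be coupled with two independent $\theta$-random subsets $U^+,U^-$ of $U$ so that whp
\[
\Delta=\min\bigl(|U^+\setminus U^-|,\,|U^-\setminus U^+|\bigr).
\]
\end{enumerate}
\end{lemma}

In part (b), $U^+$ consists of the loopless vertices that reach many vertices, and $U^-$ of those that are reached from many vertices. The two set differences take over the roles of the sources and the sinks.

For the rest of this subsection, let $d=1+\eps=O(1)$ and $n\eps^3\to\infty$. Then $\theta\asymp\eps$ and $1-\theta\asymp1$, so $\lambda\asymp\mu\eps$.

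\begin{proof}[Proof of (A) for $d=O(1)$]
Here $\mu\to\infty$, so we may work given $U$, with $m\eps\to\infty$. By Lemma~\ref{lem:edge}, we may assume that $m=O(\sqrt n)$. We show that whp $\ell>z$, which suffices by Lemma~\ref{lem:links}.

If $\eps$ has a positive limit, then $\theta$ has a limit in $(0,1)$, and the claim follows from Lemmas~\ref{lem:cyclic}(c) and~\ref{lem:link}(a).

Suppose that $\eps\to0$. Our assumptions imply
\[
\max(1/\eps,\,m\eps)=o\bigl(\min(m,\,n\eps^2)\bigr).
\]
We can therefore choose integers $m'\le m$ with $m'=o(n\eps^2)$, $m'\eps\to\infty$, and $m\eps=o(m')$. Add loops to all but $m'$ vertices of $U$. This cannot increase $\ell$, so Lemma~\ref{lem:link}(a) shows that whp $\ell(G)\ge m'\theta/2$. On the other hand, Lemma~\ref{lem:cyclic}(b) gives $\E z(G)=O(m\eps^2)=o(m'\theta)$. Markov's inequality proves the claim.
\end{proof}

\begin{proof}[Proof of (B) for $d=O(1)$]
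The variable $m\theta$ has bounded mean. For each fixed $K$, Lemma~\ref{lem:link}(b) applies uniformly over $m\theta\le K$, because then $m=O(1/\eps)=o(n\eps^2)$. Its conclusion therefore holds for the random set $U$ as well. Independently of the other vertices, each vertex of $V$ belongs to $U^+\setminus U^-$ with probability $(1-q)\theta(1-\theta)=\lambda/n$, and to $U^-\setminus U^+$ with the same probability. The sizes of these two disjoint sets converge to independent Poisson variables of mean $\lambda_0$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:main}(i) and~\ref{thm:jordan}.

\subsection{Analysis of sparse graphs in and below the critical window}\label{sec:sub}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
It suffices to prove both formulas given $U$, with $m$ in place of $\mu$. This is clear if $\mu\to\infty$. If $\mu=O(1)$, it follows because both formulas give the limit $1$ for bounded $m$ or $\mu$. The case $m=0$ is trivial.

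If $m^2p\to\infty$, then both formulas give the limit $0$, in agreement with Lemma~\ref{lem:edge}. So assume that $m^2p=O(1)$. Lemma~\ref{lem:cyclic} gives $\E z=O(n^{1/2}n^{-2/3})$ in case (ii), and $\E z=O(\sqrt p/(1-d))$ in case (iii). Both bounds tend to zero. By Lemma~\ref{lem:links},
\[
\Pp(G\in\Dn)=\Pp(\ell=0)+o(1).
\]
Let $T$ be the number of vertices reachable from $U$, including $U$. The reachable set does not depend on the edges entering $U$, and $\ell=0$ exactly when it sends no edge to $U$. Hence
\begin{equation}\label{eq:nolink}
\Pp(\ell=0)=\E\,(1-p)^{m(T-1)} .
\end{equation}
By Lemma~\ref{lem:links}, this probability is nonincreasing in $m$.

\emph{Case (ii).} If $0<b<\infty$, then Lemma~\ref{lem:ML} shows that $pm(T-1)$ converges in distribution to $b\tau_{a,b}$. So \eqref{eq:nolink} tends to $\Psi(a,b)$. The cases $b=0$ and $b=\infty$ follow by monotonicity in $m$.

\emph{Case (iii).} Put $\eps=1-d$, so that $n\eps^3\to\infty$, and let $m^2p/\eps\to\kappa$. Counting paths gives $\E T\le m/\eps$. Thus $\Pp(\ell\ge1)\le m^2p/\eps$, which settles the case $\kappa=0$.

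Let $0<\kappa<\infty$. Then $m\to\infty$, and by \eqref{eq:nolink} it suffices to show that $\eps T/m\to1$ in probability. This nonnegative variable has mean at most one, so we need only show that for every fixed $\delta>0$ it is whp at least $1-\delta$. If $d\to0$, this follows from $T\ge m$.

Otherwise we may assume that $d\asymp1$. Then $m\asymp\sqrt{n\eps}$, so $m\eps\to\infty$ and $t:=\lceil m/\eps\rceil=o(n\eps)$. Until the exploration from $U$ has found $t$ vertices, at least $n-t$ vertices remain available. Hence $\min(T,t)$ stochastically dominates $\min(T',t)$, where $T'$ is the total size of $m$ independent Galton--Watson trees with offspring law $\Bin(n-t,p)$. The offspring mean is $1-\eps'$ with $\eps'=\eps+tp\sim\eps$, and the offspring variance is at most one. Therefore
\[
\E T'=m/\eps',\qquad \operatorname{Var}T'\le m/(\eps')^3=o(m^2/\eps^2).
\]
Chebyshev's inequality gives the required lower bound.

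Finally, if $\kappa=\infty$, decrease $m$ to $\lceil\sqrt{K\eps/p}\,\rceil$ for a fixed $K$. Monotonicity gives $\limsup\Pp(\ell=0)\le e^{-K}$, and $K$ is arbitrary.
\end{proof}

Table~\ref{tab:summary} lists the main special cases of Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\caption{The probability of structural diagonalizability in $\Gm(n,p,q)$. The middle column gives the order of $\mu=n(1-q)$ at which the probability stays away from $0$ and $1$.}
\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Mean degree $d=np$ & Order of $\mu$ & $P_n$, up to $o(1)$\\
\midrule
$d\to\infty$ & $e^{d}$ & $2e^{-\lambda}-e^{-2\lambda}$, \ $\lambda=\mu e^{-d}$\\
$d>1$ fixed & $1$ & $2e^{-\lambda}-e^{-2\lambda}$, \ $\lambda=\mu\theta(1-\theta)$\\
$d=1+\eps$, \ $\eps\to0$, \ $n\eps^3\to\infty$ & $1/\eps$ & $2e^{-\lambda}-e^{-2\lambda}$, \ $\lambda=2\mu\eps$\\
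$d=1+an^{-1/3}$ & $n^{1/3}$ & $\Psi(a,b)$, \ if $\mu n^{-1/3}\to b$\\
$0<d<1$ fixed & $n^{1/2}$ & $\exp(-\mu^2p/(1-d))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications for structured systems}

The simplified criteria of \cite{ZFD} assume structural diagonalizability. The results above say when this assumption is justified for a random network. We begin with the settings of \cite{ZHXL}.

\begin{corollary}\label{cor:special}
\begin{enumerate}
\item[(a)] If $p=(\log n+c+o(1))/n$ with $c$ fixed, then for every sequence $q$,
\[
P_n=2e^{-(1-q)e^{-c}}-e^{-2(1-q)e^{-c}}+o(1).
\]
\item[(b)] In $\Gm(n,p)$, uniformly in $p\in[0,1]$,
\[
P_n=e^{-n^2p}+2\exp(-ne^{-np})-\exp(-2ne^{-np})+o(1).
\]
\item[(c)] Among the $2^{n^2}$ zero patterns of order $n$, the proportion that are not structurally diagonalizable is $(4+o(1))n^24^{-n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(i) and \eqref{eq:theta}. So does (b) for sequences with $d\to\infty$, since then $ne^{-d}-\mu e^{-d}=de^{-d}\to0$. If $q=p$ and $d=O(1)$, then $\mu\sim n$ and $ne^{-d}\to\infty$, and each part of Theorem~\ref{thm:main} gives $P_n=e^{-n^2p}+o(1)$. Part (c) is Theorem~\ref{thm:dense} with $p=q=1/2$.
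\end{proof}

The expression in (a) equals $e^{-2\lambda}(2e^\lambda-1)$ with $\lambda=(1-q)e^{-c}$. The lower bound in \eqref{eq:old} is obtained by truncating the series for $2e^\lambda-1$ after its quadratic term. For $c=0$ and $q=p$, the limit is about $0.600$, while the bounds \eqref{eq:old} are about $0.541$ and $0.865$.

It is suggested in \cite{ZHXL} that, in $\Gm(n,p)$, higher density makes structural diagonalizability more likely. Part (b) confirms this up to $o(1)$ in the range $n^2p\to\infty$. Networks in which nearly every vertex has its own dynamics behave differently.

\begin{corollary}\label{cor:loops}
Suppose that $n(1-q)\to\mu_0\in(0,\infty)$. Then $P_n\to1$ if $d\le1$ or $d\to\infty$. For each fixed $d>1$ the limit is less than $1$. It is smallest at $d=2\log2$, where it equals $2e^{-\mu_0/4}-e^{-\mu_0/2}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}. The product $\theta(1-\theta)$ is largest at $\theta=1/2$, which corresponds to $d=2\log2$.
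\end{proof}

A loop at every vertex guarantees structural diagonalizability, but the robustness of this guarantee depends strongly on the density. For fixed $0<d<1$, the property whp survives the loss of $o(\sqrt n)$ randomly chosen loops. For fixed $d>1$, it is whp destroyed as soon as the number of missing loops tends to infinity.

\section{Conclusions}

We have determined the asymptotic probability of structural diagonalizability in $\Gm(n,p,q)$ throughout the parameter range. In and below the critical window, the property is whp equivalent to the absence of a path between two loopless vertices. Above the window, it is governed by two competing kinds of loopless vertices: those that only reach a large part of the network, and those that are only reached from a large part. When their expected numbers converge, the smaller of the two counts is whp the number of nontrivial generic Jordan blocks at zero. All of these results concern generic realizations. Matrices with prescribed nonzero entries, such as adjacency matrices, are not covered.

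\appendix

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

We may assume that $p<1$. Let $w_k$ be the probability that $u$ lies in an out-circuit $S$ of size $k$. Suppose that $S$ consists of $u$, of $i$ vertices of $W$, and of $j$ other vertices of $U$, where $i+j=k-1$. Then $N^+(S)$ consists of the same $i$ vertices of $W$ and of $j$ further vertices. Each of the former receives at least one non-loop edge from $S$, and each of the latter receives at least two. In addition, at least $k(n-k)$ non-loop edges from $S$ to $V\setminus N^+(S)$ are absent. These requirements concern disjoint sets of edges. For $d\ge1$, it follows that
\begin{align*}
w_k&\le\sum_{i+j=k-1}\binom ni\binom nj^2(kp)^{i+2j}(1-p)^{k(n-k)}\\
&\le d^{2k}\beta^{k(1-k/n)}\sum_{i,j\ge0}\frac{k^{i+2j}}{i!\,(j!)^2}
\le (e^3d^2)^k\beta^{k(1-k/n)} .
\end{align*}
If $d_0$ is large, then $e^3d^2\le e^{d/100}\le\beta^{-1/100}$ and $n\ge d\ge500$. Thus $w_k\le\beta^{0.98k}$ for $k\le5$, and $w_k\le\beta^{0.48k}$ for $k\le(n+1)/2$. For $t\in\{2,3\}$ and large $d_0$, we obtain
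\[
\sum_{t\le k\le(n+1)/2}w_k\le4\beta^{0.98t}+2\beta^{2.88}\le\beta^{t-1/2}.
\]
Reversing all edges gives the statement for in-circuits. \qed

\section{Proof of Lemma~\ref{lem:cyclic}}\label{app:cyclic}

Loops play no role here, and we ignore them. The expected number of cycles of length $j\ge2$ through a given vertex is at most $n^{j-1}p^j=pd^{j-1}$. Summing over $j$ proves (a).

For (b), we may assume by monotonicity that $d=1+\sigma$. Let $\alpha_j$ be the probability that a path with $j$ edges starts at a given vertex $u$, so that $\alpha_0=1$. Condition on the out-neighbors of $u$. For each of them, the event that it starts no path with $j$ edges in $G-u$ is decreasing and has probability at least $1-\alpha_j$. By Harris's inequality \cite{Harris}, decreasing events are positively correlated. Averaging over the out-neighbors gives $1-\alpha_{j+1}\ge(1-p\alpha_j)^n$. For $1\le d\le2$ and $n\ge4$, therefore,
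\[
\alpha_{j+1}\le d\alpha_j-\binom n2(p\alpha_j)^2+\binom n3(p\alpha_j)^3\le d\alpha_j-\alpha_j^2/8 .
\]
The numbers $y_j=\alpha_j/d^j$ satisfy $y_{j+1}\le y_j(1-y_j/16)$. While they are positive, their reciprocals increase by at least $1/16$ at each step, so $y_j\le16/j$. For $h=\lceil1/\sigma\rceil$ we have $d^h\le e^2$, and hence $\alpha_h=O(\sigma)$.

A cycle through $u$ of length at least $2h$ contains two edge-disjoint paths with $h$ edges, one starting and one ending at $u$. The van den Berg--Kesten inequality \cite{vdBK} bounds the probability that two increasing events occur on disjoint sets of edges by the product of their probabilities. Thus
\[
\Pp(u\text{ is cyclic})\le\alpha_h^2+\sum_{2\le j<2h}\frac{d^j}{n}
=O\Bigl(\sigma^2+\frac1{n\sigma}\Bigr)=O(\sigma^2).
\]

For (c), let $d\to d_*$ and fix $h$. Let $z_h\ge z$ count the vertices of $U$ that both start and end a walk of length $h$. The forward and backward explorations to depth $h$ from two given vertices converge jointly to four independent Galton--Watson trees with Poisson$(d_*)$ offspring. Indeed, their total size is bounded in probability, so whp they do not collide. Let $\theta_h$ be the probability that such a tree reaches generation $h$. The first two moments of $z_h/m$ converge to $\theta_h^2$ and $\theta_h^4$, so $z_h/m\to\theta_h^2$ in probability. Since $\theta_h\to\theta(d_*)$ as $h\to\infty$, part (c) follows. \qed

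\section{Proof of Lemma~\ref{lem:link}}\label{app:link}

We grow disjoint trees out of and into the vertices of $U$, and then join the large trees by a second, independent round of edges. We may assume that $m\ge1$.

\medskip\noindent\emph{Step 1: A branching process estimate.}
Let $T$ be the total size of a Galton--Watson tree with offspring law $\Bin(N,\pi)$, where $N\sim n$ and $N\pi-1\sim\eps$. We claim that if $k\eps^2\to\infty$, then
\begin{equation}\label{eq:GW}
\Pp(T>k)\sim\theta\asymp\eps,\qquad \E\min(T,k+1)=O(k\eps).
\end{equation}
The survival probability $s$ is the positive root of $1-s=(1-\pi s)^N$. Conditioned on extinction, the tree is a Galton--Watson tree with offspring mean $g=N\pi(1-s)/(1-\pi s)$. If $d\to d_*>1$, then $s\to\theta(d_*)$ and $g\to d_*(1-\theta(d_*))<1$. If $\eps\to0$, then $s\to0$, and a second-order expansion gives $s\sim2\eps\sim\theta$ and $1-g\sim\eps$. In both cases, $s\sim\theta$ and $\E[T\mid T<\infty]=O(1/\eps)$. Hence $\Pp(k<T<\infty)=O(1/(k\eps))=o(\eps)$ and $\E\min(T,k+1)\le(k+1)s+O(1/\eps)$. This proves \eqref{eq:GW}.

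\medskip\noindent\emph{Step 2: Parameters.}
Put
\[
\gamma=\frac{m}{n\eps^2}\to0,\qquad \eta=\gamma^{1/8},\qquad
k=\lceil\gamma^{-3/4}\eps^{-2}\rceil,\qquad
N=\lfloor(1-\eta\eps)n\rfloor,\qquad p_2=\frac{\eta\eps}{n}.
\]
Define $p_1$ by $(1-p_1)(1-p_2)=1-p$. Then $Np_1-1\sim\eps$, and
\begin{equation}\label{eq:par}
k\eps^2\to\infty,\qquad mk\sim\eta^2n,\qquad k^2p_2\,m\theta\asymp\gamma^{-3/8}\to\infty .
\end{equation}
Write the set of non-loop edges of $G$ as $D_1\cup D_2$, where $D_1$ and $D_2$ are independent random digraphs with edge probabilities $p_1$ and $p_2$.

\medskip\noindent\emph{Step 3: Disjoint trees.}
Assign two infinite sequences of Bernoulli$(p_1)$ bits to each $u\in U$, with all bits independent. When it is read in blocks of length $N$, each sequence generates a Galton--Watson tree with offspring law $\Bin(N,p_1)$ in breadth-first order. Stop a tree as soon as it has $k$ non-root vertices, and call it \emph{large} if this happens. We call the two trees the out-tree and the in-tree of $u$.

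Let $U^+$ and $U^-$ be the sets of vertices with a large out-tree and a large in-tree, respectively. By \eqref{eq:GW}, they are independent $\vartheta$-random subsets of $U$, with $\vartheta\sim\theta$. The total size $\Sigma$ of the $2m$ stopped trees, roots included, has mean $O(mk\eps)=O(\eta^2\eps n)$. Hence the event $F=\{\Sigma\le\eta\eps n\}$ holds whp.

We now generate $D_1$ while embedding the trees one after another, all out-trees first. Call a vertex \emph{fresh} if it lies in $W$ and has not yet been placed in a tree. To process a vertex $x$ of an out-tree, take the first $N$ fresh vertices. Use the next block of bits as the states of the edges from $x$ to these vertices, stopping if the tree becomes large. For an in-tree, do the same with the edges from these vertices to $x$. If fewer than $N$ fresh vertices remain, abandon the embedding. On $F$ this never happens.

No edge is examined twice. In the first phase each tail is processed once. In the second phase each head is processed once, and the tails, being fresh, lie in no out-tree. Moreover, the next edge and the next bit are determined by the earlier answers. Sampling all unexamined edges independently therefore gives $D_1$ its correct law. On $F$, all trees are embedded, and their sets of non-root vertices are pairwise disjoint subsets of $W$.

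On $F$, define a bipartite graph $H$ whose sides are copies of $U^+$ and $U^-$. Join $u\in U^+$ to $u'\in U^-$ if $D_2$ has an edge from a non-root vertex of the out-tree of $u$ to a non-root vertex of the in-tree of $u'$. The case $u=u'$ is allowed. Given the embedded trees, the edges of $H$ are independent, and each is absent with probability at most $e^{-k^2p_2}$. Every matching of $H$ yields a linkage of the same size, with the same initial and terminal vertices.

\medskip\noindent\emph{Step 4: Proof of (a).}
Both $|U^+|/(m\theta)$ and $|U^-|/(m\theta)$ tend to one in probability. Put $j=\lceil\delta m\theta/2\rceil$. The probability that $H$ has a set of $j$ vertices on each side with no edge between the two sets is at most
\[
2^{3m\theta}\exp(-j^2k^2p_2)+o(1),
\]
which tends to zero by \eqref{eq:par}. Hence whp a maximal matching of $H$ has more than $\min(|U^+|,|U^-|)-j$ edges, and this is at least $(1-\delta)m\theta$.

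\medskip\noindent\emph{Step 5: Proof of (b).}
Now $|U^+|$ and $|U^-|$ have bounded second moments, and \eqref{eq:par} gives $k^2p_2\to\infty$. So whp $H$ is a complete bipartite graph.

We next show that whp every link of $G$ starts in $U^+$. For $u\in U$, let $C_u$ be the set of vertices reachable from $u$ in the subgraph of $G$ induced by $W\cup\{u\}$. Put $U^*=\{u\in U:|C_u|>k\}$. The size of $C_u$ is stochastically dominated by that of a Galton--Watson tree with offspring law $\Bin(n,p)$. By \eqref{eq:GW}, $\E|U^*|\le m\theta+o(1)$. On $F$ we have $U^+\subseteq U^*$, and the Cauchy--Schwarz inequality gives $\E[|U^+|\mathbf 1_F]=m\theta+o(1)$. It follows that whp $U^*=U^+$.

A link starting at $u$ ends with an edge from $C_u$ to $U$, and $C_u$ does not depend on the edges entering $U$. By \eqref{eq:GW} and \eqref{eq:par}, the expected number of vertices of $U\setminus U^*$ that start a link is therefore at most
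\[
\sum_{u\in U}mp\,\E\min(|C_u|,k+1)=O(m^2pk\eps)=O(\eta^2m\eps)=o(1).
\]
Thus whp every link starts in $U^+$. The same argument, with directions reversed, shows that whp every link ends in $U^-$.

Assume that all these events hold. Then $\ell=\min(|U^+|,|U^-|)$. The edges $uu$ of $H$, for $u\in U^+\cap U^-$, give disjoint cycles, and together with loops they cover exactly $W\cup(U^+\cap U^-)$. No other vertex of $U$ both starts and ends a link, so no other vertex is cyclic. Hence $G$ is tame and $v=n-m+|U^+\cap U^-|$. By Lemma~\ref{lem:links},
\[
\Delta=\min(|U^+|,|U^-|)-|U^+\cap U^-|=\min\bigl(|U^+\setminus U^-|,\,|U^-\setminus U^+|\bigr).
\]
Finally, $2m|\vartheta-\theta|=o(1)$. So $(U^+,U^-)$ can be coupled to agree whp with a pair of independent $\theta$-random subsets of $U$. \qed

\end{document}
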